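# Performance Bounds for Approximate Identification in a Fixed Number of Testing Rounds

Claude

*Autonomous unpublished manuscript*

**Summary.** An unknown object, drawn from M possibilities with known probabilities, is to be identified by noiseless binary tests applied in r successive batches. We ask how closely a polynomial-time algorithm can approach the least expected cost of such a procedure, when r is fixed and the algorithm may exceed a prescribed error probability by a fixed ε > 0. Assuming P ≠ NP, we determine the answer up to constant factors. The best ratio is of order log log M for one round, and of order log M / log⁽ʳ⁾ M for each r ≥ 2, where log⁽ʳ⁾ is the r-fold iterated logarithm. The upper bounds hold for arbitrary probabilities and test costs, and are attained by a batch form of the splitting algorithm. The lower bounds hold for equally likely objects and unit costs. For equally likely objects we also show that log log M is the order of the best ratio for error-free identification by a fixed sequence of tests.

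## Introduction

The splitting algorithm identifies an unknown object by always applying the test with the largest information gain per unit cost. Garey and Graham [8] showed that it can exceed the optimal expected cost by a factor of order log M / log log M, even when the M objects are equally likely. In their model each outcome is seen before the next test is chosen. When tests take hours or days, however, they must be run in a few parallel batches. One then wants a procedure that is nearly as cheap as the best one with the same number of batches.

We study this problem when the number r of batches is fixed and a fixed additional probability of error is tolerated. Write ln⁽ʳ⁾ for the r-fold iterated logarithm, and for large M put

$$\rho_1(M)=\ln\ln M,\qquad \rho_r(M)=\frac{\ln M}{\ln^{(r)}M}\quad(r\ge 2).$$

We shall show that a ratio O(ρ_r(M)) is attainable in polynomial time, and that no ratio of smaller order is attainable unless P = NP. Every fixed number of rounds thus has its own threshold, and all of these lie below log M. The algorithm uses ordinary information gain in every round but the last, where it uses a damped version of entropy. For equally likely objects, the damped criterion also gives an error-free fixed test sequence within a factor O(log log M) of the best such sequence. The previous bound for that problem was O(log M).

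## Notation and Definitions

An *identification problem* consists of:

(a) a set Θ of M *objects*, with positive rational probabilities p_θ summing to 1;

(b) a list of *tests* T: Θ → {0, 1} that together distinguish all the objects;

(c) a positive rational *cost* c(T) for each test.

We write c(A) for the total cost of a set A of tests, and H for the entropy of p in natural units. Thus H ≤ ln M.

An *r-round procedure* applies r batches of tests, some possibly empty, and then names an object. Each batch is a function of the earlier outcomes. The *error* of the procedure is the probability that it names the wrong object. Let K_r(δ) be the least expected cost of an r-round procedure with error at most δ.

To *truncate* a procedure at B is to omit the first batch that would bring its cost above B, and all later batches. By Markov's inequality, truncating a procedure of expected cost K adds at most K/B to its error.

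Suppose the object is known to lie in V ⊆ Θ. Give V the conditional distribution, and let H(V) be its entropy. A set A of tests divides V into *classes* of objects with equal outcomes. Let s_V(A) be the probability of success if we apply A and name a most probable member of the observed class. Let π_θ be the probability of θ conditional on its class, and put σ_θ = ln(1/π_θ). We use two measures of the remaining uncertainty:

$$\Phi_V(A)=\mathbf E\,\sigma_\theta\quad(\textit{plain}),\qquad\qquad \Phi_V(A)=\mathbf E\,\ln(1+\sigma_\theta)\quad(\textit{damped}).$$

In either case the *gain* of T is g_A(T) = Φ_V(A) − Φ_V(A ∪ {T}). The plain gain is the usual information gain, namely the entropy of the outcome of T given the outcomes of A.

The *batch splitting rule with price* τ > 0 starts from A = ∅. It repeatedly adds a test maximizing g_A(T)/c(T), as long as this ratio is at least τ. The resulting batch satisfies

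$$g_A(T)\le\tau\,c(T)\ \text{ for all }T,\qquad\qquad \tau\,c(A)\le\Phi_V(\emptyset)-\Phi_V(A).\tag{1}$$

Our analysis of this rule uses only (1), and tolerates a constant factor in the second inequality. It therefore suffices to compute logarithms to polynomially many digits.

*Example.* Let the 2^m binary strings of length m share probability 0.9 equally, where m is large. Add two objects θ′ and θ″ of probability 0.05 each. The test T₀ is positive only on θ′. For 1 ≤ i ≤ m, the test T_i is positive on the strings whose i-th digit is 1. All costs are 1.

The batch {T₀} succeeds with probability 0.1. However, the plain gain of T₀ is always below 0.3 bits, while that of an unused digit is at least 0.9 bits. The plain rule therefore takes the digits first, and needs at least m − 5 of them to succeed even with probability 0.075. The damped rule discounts objects that are far from being identified, and takes T₀ first.

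## Known Results for Limited Adaptivity

For fully sequential testing with equal probabilities and unit costs, Li, Liang and Mussmann [11] showed that the splitting algorithm has ratio O(log M / log log M), matching the example of [8].

For a single batch that distinguishes all objects, Berman, DasGupta and Kao [3] obtained the ratio 1 + ln M and an essentially matching hardness result. For a fixed sequence of tests, the ratio O(log M) follows from the work of Azar and Gamzu [2]; see also [10]. Gan, Jia and Li [7] give logarithmic guarantees for noisy tests with a prescribed error. In the special case r = 1, δ = 0, our upper bound can also be obtained by applying the standard greedy analysis of submodular covering [14] to the entropy. The example shows that this approach fails when δ > 0.

Procedures with r rounds were studied by Agarwal, Assadi and Khanna [1] for independent outcomes, and by Ghuge, Gupta and Nagarajan for correlated ones. The latter work gives the following.

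**Theorem** (Ghuge, Gupta and Nagarajan [9]). For fixed r and ε > 0, one can find in polynomial time an r-round procedure with error at most ε whose expected cost is O(M^{1/r} log M) times that of an optimal error-free sequential procedure.

In both papers the comparison is with a fully sequential procedure, and a polynomial loss is then unavoidable. Chen and Krause [4] compare with an optimal procedure having the same batch size, and lose a logarithmic factor in the number of batches. Here we keep the number of batches unchanged.

## A Lower Bound

We first show that the ratios ρ_r cannot be improved, even if a large error is allowed.

**Theorem 1.** Fix r ≥ 1 and 0 < ε < 1. There is a constant c > 0 for which the following is NP-hard: given an integer B and a problem with equally likely objects and unit costs, distinguish between

$$K_r(0)\le B\qquad\text{and}\qquad K_r(1-\varepsilon)>c\,\rho_r(M)\,B.$$

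The proof uses two published results. A *label cover instance* is a bipartite multigraph without isolated vertices, an alphabet Σ, and a map f_e: Σ → Σ ∪ {∗} for each edge e. A labeling λ of the vertices by elements of Σ *satisfies* the edge e = (u, v), where u is its left end, if f_e(λ(u)) = λ(v). The *value* is the largest fraction of edges that can be satisfied.

(I) (Dinur and Steurer [5, Corollary 1.4].) For instances with n edges and |Σ| ≤ n, it is NP-hard to distinguish value 1 from value at most (log₂ n)⁻³.

Their result holds for every constant exponent, and repeating all edges equally often puts it in this form. We may suppose that n is large. We may also suppose that each edge is satisfied by some pair of labels, since otherwise the value is evidently not 1.

(II) (Naor and Naor [13].) Given a finite set X, an integer k and η > 0, one can construct a list 𝓕 of functions X → {0, 1} in time polynomial in |X|, 2^k and 1/η, with the following property. The values of a random member of 𝓕 at any k or fewer distinct points are within total variation distance η of uniform.

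We take

$$\eta=\varepsilon/(10r),\qquad k=\lceil\log_2 n\rceil,\qquad X=(\Sigma\cup\{*\})\times\{1,\dots,k\}.$$

Then 𝓕 has size polynomial in n. Its members are regarded as distinct even if they are equal as functions.

The following device is used throughout. Let b ≤ k be a *width*, let R be a multiple of nb, and put m = R/(nb).

- A *site* is a pair (e, x), where e is an edge and 0 ≤ x < mn.
- A *probe* is a quadruple (v, y, a, i), where v is a vertex, 0 ≤ y < m·deg v, a ∈ Σ and 1 ≤ i ≤ b. We call i its *index*. The probe is *left* or *right* according to the side of v.
- The probe *meets* the site if v is an end of e and x ≡ y (mod m·deg v). Its *point* in X is then (f_e(a), i) if it is left, and (a, i) if it is right.

A given probe meets a uniformly random site with probability at most

$$\frac{\deg v}{n}\cdot\frac{\lceil n/\deg v\rceil}{mn}\le\frac{2}{mn}=\frac{2b}{R}.\tag{2}$$

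A labeling λ determines 2R probes (v, y, λ(v), i), which we call the λ-*probes*. Suppose λ satisfies every edge. Then for each site and each index, exactly two λ-probes of that index meet the site. One is left, one is right, and they have the same point.

In general, we say that a set of probes *clashes* at a site if it contains a left and a right probe that meet the site and have the same point.

**Lemma 1.** Suppose the value is at most (log₂ n)⁻³, and let Z be a set of probes. For a random site, the probability that at most k members of Z meet it and Z clashes there is at most k²/(log₂ n)³ = o(1).

*Proof.* Fix x. For each vertex v, list the labels a for which Z contains a probe (v, y, a, i) with x ≡ y (mod m·deg v). Label the vertices independently and uniformly from their lists, and arbitrarily where a list is empty. If the event occurs at (e, x), both ends of e have lists of size at most k, and these lists contain a satisfying pair. Hence e is satisfied with probability at least 1/k². The fraction of such edges is therefore at most k² times the value. ∎

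*Proof of Theorem 1.* We construct in polynomial time a problem with n ≤ M ≤ n^{O(1)}, together with numbers R ≥ n and t = Ω(ρ_r(M)), such that:

(A) if the value is 1, then K_r(0) ≤ 3rR;

(B) if the value is at most (log₂ n)⁻³, every r-round procedure that never uses more than tR tests succeeds with probability at most 4rη.

This suffices, with B = 3rR. Indeed, suppose a procedure has success probability at least ε and expected cost at most εtR/2. After truncation at tR it still succeeds with probability at least ε/2 > 4rη, which is impossible in case (B).

**The case r = 1.** Let b = ⌈√k⌉, R = nb and t = (η/8) log₂ b. An object consists of a site, a function F ∈ 𝓕 and a string z ∈ {0, 1}^b. There is a test for each binary digit of the serial number of the pair (site, F). There is also a test for each probe. Its outcome is 0 if the probe does not meet the site. Otherwise, if the probe has index i and point P, the outcome is

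$$z_i\,F(P)\ \text{ for a left probe},\qquad z_i\,(1-F(P))\ \text{ for a right probe}.$$

This use of complementary sets goes back to Lund and Yannakakis [12]. Two clashing probes of index i reveal z_i, so the tests distinguish all objects.

If λ satisfies every edge, the λ-probes and the digit tests identify every object. There are at most 3R of them, which proves (A).

For (B), let Z be the set of probes in a batch of at most tR tests. By (2) and Markov's inequality, except with probability η, the number of them meeting the site is at most

$$2tb/\eta=(b/4)\log_2 b\le k.$$

By Lemma 1 we may also assume, except with probability o(1), that there is no clash. Fix such a site. At least b/2 of the indices have at most ½ log₂ b probes meeting it.

Call an index i *hidden* if F is 0 at the points of all the meeting left probes of index i, and 1 at the points of all the meeting right probes of index i. The outcomes then do not depend on z_i. If there are N hidden indices, the success probability given the site and F is therefore at most 2^{−N}.

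Suppose first that F is uniformly random. Since there is no clash, each of the b/2 indices above is hidden with probability at least b^{−1/2}, independently of the others. Hence

$$\mathbf E\,2^{-N}\le\left(1-\tfrac12 b^{-1/2}\right)^{b/2}=o(1).$$

At most k points are involved, so drawing F from 𝓕 adds at most η. The total success probability is at most 2η + o(1), which proves (B). Finally, t = Θ(log log n) = Θ(ρ₁(M)).

**The case r ≥ 2.** Put b₀ = 0 and b_{j+1} = 2^{b_j} for 1 ≤ j < r. Here b₁ is the least positive integer that makes b_r ≥ k, so b₁ = Θ(ln⁽ʳ⁾ n). Since b₁ ≤ 2^{b₁−1}, the number b_{r−1} is at most the value of b_r obtained by starting from b₁ − 1. By minimality, b₁, …, b_{r−1} are thus all less than k. Set

$$R=n\,b_1b_2\cdots b_{r-1},\qquad t=\frac{\eta^2k}{2b_1}.$$

An object is a sequence (ω₁, …, ω_{r−1}, w), with w ∈ {1, …, R}. The component ω_j consists of a number q_j ∈ {1, …, R²}, a string z_j ∈ {0, 1}^{b_j}, a site of width b_j, and a function F_j ∈ 𝓕. All combinations occur, so these data are independent and uniform. We have n ≤ M ≤ n^{O(1)} and t = Θ(ρ_r(M)).

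Call (q_j, z_j) the j-th *key*, and let the 0-th key be empty. A test of *level* j consists of a proposed value of the (j−1)-th key and a question. Its outcome is the answer to the question if the proposal is correct, and 0 otherwise. The questions are as follows.

- At a level j < r, one may ask for any binary digit of q_j. One may also ask any probe of width b_j. The answer is 0 if the probe does not meet the j-th site. Otherwise, if it has index i and point P, the answer is F_j(P) for a left probe and F_j(P) ⊕ z_{j,i} for a right probe.
- At level r, one may ask for any binary digit of (ω₁, …, ω_{r−1}), or whether w equals any specified number.

The tests of level r already distinguish all objects.

Suppose λ satisfies every edge. In round j < r, knowing the previous key, ask for the digits of q_j and ask all λ-probes of width b_j. The sum modulo 2 of the answers to the probes of index i is z_{j,i}, so the j-th key becomes known. In round r, ask all the questions of level r. No round uses more than 3R tests, which proves (A).

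For (B), take a procedure that never uses more than tR tests. Extend it to impossible sequences of outcomes by letting it apply no further tests and name a fixed object. We proceed in three steps.

*Step 1: tests applied too early are useless.* In the *ideal run* of the procedure, every test whose level exceeds the number of the current round is answered 0. All other tests are answered truthfully. The ideal run also uses at most tR tests. Let X_j be the record of its first j rounds. By induction, for j < r the record X_j is a function of ω₁, …, ω_j.

A test of level l > j in round j proposes a value of q_{l−1}, which is independent of X_{j−1}. The proposal is correct with probability at most 1/R². The real and ideal runs therefore differ with probability at most t/R = o(1). From now on we consider only the ideal run.

*Step 2: z_j is still unknown after round j.* Let Δ_j be the total variation distance between (X_j, z_j) and (X_j, u_j), where u_j is an independent uniform string of length b_j. Thus Δ₀ = 0.

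For 1 ≤ j ≤ r, let N_j count the tests of level j in round j that propose the correct z_{j−1}. This is a function of (X_{j−1}, z_{j−1}). With u_{j−1} in place of z_{j−1}, its mean would be at most tR/2^{b_{j−1}}. Hence

$$N_j\le\frac{tR}{\eta\,2^{b_{j-1}}}\quad\text{except with probability }\eta+\Delta_{j-1}.\tag{3}$$

Let j < r, and fix values of ω₁, …, ω_{j−1} for which the bound in (3) holds. They determine the set Z of probes asked at level j in round j with the correct key. By (2), the expected number of members of Z meeting the j-th site is at most

$$\frac{2t\,b_j}{\eta\,2^{b_{j-1}}}\le\frac{2t\,b_1}{\eta}=\eta k.$$

By Markov's inequality and Lemma 1, except with probability η + o(1), at most k members of Z meet the site and there is no clash. Fix such a site, and fix q_j. The pair (z_j, F_j) is still uniformly distributed.

The record X_j is now determined by the bits F_j(P) at the left points and the bits F_j(P) ⊕ z_{j,i} at the right points. These two sets of points are disjoint and contain at most k points in all. For every value of z_j, this vector of bits is therefore within distance η of uniform. So, given the fixed data, (X_j, z_j) is within distance 2η of (X_j, u_j). Adding the exceptional probabilities gives

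$$\Delta_j\le\Delta_{j-1}+4\eta+o(1).$$

Consequently Δ_{r−1} ≤ 4(r−1)η + o(1).

*Step 3: the last round does not find w.* Since 2^{b_{r−1}} ≥ k, inequality (3) gives N_r ≤ ηR/2, except with probability η + Δ_{r−1}. Fix values of ω₁, …, ω_{r−1} for which this bound holds. All values of w that are not asked about with the correct key produce the same record, so at most one of them leads to success. The conditional success probability is thus at most (N_r + 1)/R ≤ η/2 + o(1).

Altogether the procedure succeeds with probability at most 4(r−1)η + 3η/2 + o(1), which is less than 4rη for large n. This proves (B) and the theorem. ∎

## An Upper Bound

The construction above suggests what an algorithm should aim for. It need not learn everything that an optimal procedure learns in its first round. It is enough to narrow the optimal procedure's next batch down to a short list of possibilities. The length of this list may be exponentiated in each round, provided that the last round can still afford the whole list.

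Let h_r be the constant defined by ln⁽ʳ⁾ h_r = 1.

**Theorem 2.** Fix r ≥ 1 and 0 < ε < 1. There are a constant C and a deterministic polynomial-time algorithm with the following property. Given any identification problem, any δ ≥ 0 and any h ≥ max(H, h_r), the algorithm constructs an r-round procedure with error at most δ + ε and expected cost at most

$$C\,K_1(\delta)\,\ln h\quad\text{if }r=1,\qquad\qquad C\,K_r(\delta)\,\frac{h}{\ln^{(r-1)}h}\quad\text{if }r\ge2.$$

In particular, taking h = ln M for large M gives the ratio Cρ_r(M).

Since K_r(δ) ≤ K_r(0), Theorem 1 shows that this order is best possible for all fixed δ and ε with δ + ε < 1, unless P = NP.

The last round is handled by the following lemma.

**Lemma 2.** Let V ⊆ Θ be nonempty, let 0 < α < 1 and D > 0, and put γ = log₂(4e/α). Let A be the batch chosen on V by the damped rule with price α/(γD). Then

$$c(A)\le\frac{\gamma D}{\alpha}\,\ln\bigl(1+H(V)\bigr),$$

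and s_V(A) ≥ s_V(Y) − 2α for every set Y of tests with c(Y) ≤ D.

*Proof.* By concavity, Φ_V(∅) ≤ ln(1 + H(V)). The cost bound therefore follows from (1).

Consider one class W of A, with conditional distribution π. For θ ∈ W, put

$$d_\theta(T)=-\ln\pi\{\theta'\in W: T(\theta')=T(\theta)\}.$$

Adding T to A lowers σ_θ by exactly d_θ(T). Since ln(1 + σ) is concave, the gain of T conditional on W satisfies

$$g_A(T\mid W)\ \ge\ \sum_{\theta\in W}\pi_\theta\,\frac{d_\theta(T)}{1+\sigma_\theta}.\tag{4}$$

Write Σ_{T∈Y} d_θ(T) = ln(1/Q_θ). Then Q_θ is the probability that the outcome vector of θ on Y would have if the tests were independent, each with its actual distribution on W.

Form a set S by choosing a most probable object from each class into which Y divides W. The members of S have distinct outcome vectors, so their values Q_θ sum to at most 1. List them as θ₁, θ₂, … in decreasing order of Q_θ. Then Q_{θ_i} ≤ 1/i.

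Discard θ₁, and discard each θ_i with i ≥ 2 and π_{θ_i} < α/i². This removes probability at most max π + α. Every remaining θ_i satisfies

$$\frac{\ln(1/Q_{\theta_i})}{1+\sigma_{\theta_i}}\ \ge\ \frac{\ln i}{1+\ln(1/\alpha)+2\ln i}\ \ge\ \frac{\ln2}{\ln(4e/\alpha)}=\frac1\gamma .$$

All terms in (4) are nonnegative. Summing over T ∈ Y therefore gives

$$\sum_{T\in Y}g_A(T\mid W)\ \ge\ \frac{\pi(S)-\max\pi-\alpha}{\gamma}.$$

Averaging over W and applying (1), we obtain

$$\frac{s_V(A\cup Y)-s_V(A)-\alpha}{\gamma}\ \le\ \sum_{T\in Y}g_A(T)\ \le\ \frac{\alpha}{\gamma}.$$

Since s_V(A ∪ Y) ≥ s_V(Y), the lemma follows. ∎

*Proof of Theorem 2.* If naming a most probable object already has error at most δ + ε, no tests are needed. Otherwise K = K_r(δ) is positive. Put α = ε/(r + 2) and γ = log₂(4e/α). Suppose for now that we know a number B with K/α ≤ B ≤ 2K/α.

*The procedure.* In each round we apply the batch splitting rule to the set of objects still possible.

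- If r = 1, use the damped rule of Lemma 2 with D = B.
- If r ≥ 2, put μ = ½ ln⁽ʳ⁻¹⁾ h. Use the plain rule with price μα/B in rounds 1, …, r − 1. In round r, use the damped rule of Lemma 2 with D = B√h.

Let V_j(θ) be the set of objects still possible after j rounds when the unknown object is θ. We call these sets the classes after j rounds.

*The comparison procedure.* Let Π be an optimal procedure for K_r(δ), truncated at B. Its error is at most δ + α. Let Π_j(θ) be the set of all tests that it applies to θ in its first j rounds. Each such set has cost at most B. If θ′ agrees with θ on Π_j(θ), then Π treats the two objects alike for j rounds. It therefore gives them the same next batch or, if j = r, the same name.

Define ℓ₀ = 1 and ℓ_{j+1} = exp(μℓ_j). We claim that for 0 ≤ j ≤ r − 1, each class V after j rounds can be assigned a set Y_j(V) of tests with c(Y_j(V)) ≤ ℓ_j B, in such a way that

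$$\Pi_{j+1}(\theta)\subseteq Y_j(V_j(\theta))\tag{5}$$

holds with probability at least 1 − jα. These sets are used only in the analysis.

For j = 0, take the first batch of Π. Suppose the claim holds for some j ≤ r − 2. Let V be a class after j rounds, and let A be our next batch on V. By (1) and the subadditivity of entropy, the outcome vector of Y_j(V) has entropy at most

$$(\mu\alpha/B)\,\ell_jB=\alpha\mu\ell_j$$

on V, given the outcomes of A.

For θ ∈ V, let q(θ) be the probability of its outcome vector on Y_j(V), conditional on V_{j+1}(θ). We have just shown that E ln(1/q(θ)) ≤ αμℓ_j. By Markov's inequality, q(θ) ≥ 1/ℓ_{j+1} except with probability α. Call θ *good* if it satisfies both this inequality and (5). An object is good with probability at least 1 − (j + 1)α.

For each class W ⊆ V after j + 1 rounds, let Y_{j+1}(W) be the union of the sets Π_{j+2}(θ) over the good θ ∈ W. The good objects in W have at most ℓ_{j+1} different outcome vectors on Y_j(V). By (5), two good objects with the same vector have the same set Π_{j+2}. Hence c(Y_{j+1}(W)) ≤ ℓ_{j+1}B, and the claim follows.

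Next we check that ℓ_{r−1}B ≤ D. This is immediate for r = 1. For r ≥ 2, put E₀ = 2μ and E_{j+1} = exp(E_j), so that E_{r−1} = h. We have ℓ₁ = √E₁. For j ≥ 1 we also have 2μ ≤ e^μ ≤ √E_j. Thus ℓ_j ≤ √E_j implies

$$\ell_{j+1}\le\exp\bigl(\mu\sqrt{E_j}\bigr)\le\exp(E_j/2)=\sqrt{E_{j+1}}.$$

It follows that ℓ_{r−1} ≤ √h.

*The error.* Consider the objects that Π names correctly and that satisfy (5) for j = r − 1. Their total probability is at least 1 − δ − rα. Two of them in the same class V after r − 1 rounds must differ on Y_{r−1}(V), since otherwise Π would give them the same name. The average of s_V(Y_{r−1}(V)) over these classes is therefore at least 1 − δ − rα. By Lemma 2, our procedure has error at most δ + (r + 2)α = δ + ε.

*The cost.* The average of H(V) over the classes after r − 1 rounds is at most H. By Lemma 2 and concavity, the last round has expected cost at most (γD/α) ln(1 + h). For r = 1 this is the required bound.

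For r ≥ 2, inequality (1) shows that each earlier round costs at most B/(μα) times its expected reduction in entropy. These reductions total at most H. The whole expected cost is therefore at most

$$\frac B\alpha\left(\frac{2h}{\ln^{(r-1)}h}+\gamma\sqrt h\,\ln(1+h)\right)=O\!\left(K\,\frac{h}{\ln^{(r-1)}h}\right).$$

Finally, K lies between the least test cost and the sum of all test costs. Only polynomially many powers of two are thus candidates for B. For each candidate, the procedure has at most M classes in each round, so it can be constructed and its cost and error evaluated in polynomial time. We return the cheapest procedure whose error is at most δ + ε. ∎

## A Fixed Order of Tests

For equally likely objects, the damped criterion gives a bound with no allowance for error. A *fixed-order procedure* applies the tests in a predetermined sequence, without skipping any, until only one object remains possible. Let J₀ be the least expected cost of such a procedure.

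Take V = Θ, and build a sequence by repeatedly appending a test with the largest damped gain per unit cost, where A is the set of tests already listed. Let J be the expected cost of this sequence.

**Theorem 3.** For M ≥ 2 equally likely objects and arbitrary test costs,

$$J\le 10\,J_0\ln(1+\ln M).$$

Unless P = NP, there is a constant c > 0 such that no polynomial-time algorithm guarantees the ratio c ln ln M for all large M, even with unit costs.

*Proof.* Put Λ = ln(1 + ln M) and κ = ln 2/(1 + ln 2). Let u(A) be the fraction of objects that are not alone in their class under A. Then Φ(A) ≤ Λu(A). We first show that, for any sets A and Y of tests,

$$\sum_{T\in Y}g_A(T)\ \ge\ \kappa\,\bigl(u(A)-u(Y)\bigr).\tag{6}$$

Let W be a class of A with |W| ≥ 2, and let f be the fraction of W that Y isolates. Every θ ∈ W has σ_θ = ln|W|. Inequality (4) holds for any A, and shows that g_A(T | W) is at least the entropy of T on W divided by 1 + ln|W|. The entropies of the tests in Y sum to at least their joint entropy, which is at least f ln|W|. The conditional gains therefore sum to at least κf. Averaging over W gives (6).

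The rest adapts the argument of Feige, Lovász and Tetali [6]. Let t(v) be the cost of the shortest initial segment Y of an optimal sequence with u(Y) ≤ v. The function t is nonincreasing, and J₀ = ∫₀¹ t(v) dv.

Suppose our sequence appends T to A, where u = u(A) > 0. This test contributes u·c(T) to J. Applying (6) to the segment defining t(u/2) gives g_A(T)/c(T) ≥ κu/(2t(u/2)). Since Φ(A) ≤ Λu, it follows that

$$u\,c(T)\le\frac2\kappa\,t(u/2)\,g_A(T)\le\frac2\kappa\int_{\Phi(A\cup\{T\})}^{\Phi(A)}t\!\left(\frac{x}{2\Lambda}\right)dx.$$

Summing over the sequence, we obtain

$$J\le\frac2\kappa\int_0^\Lambda t\!\left(\frac{x}{2\Lambda}\right)dx\le\frac{4\Lambda}{\kappa}J_0<9.8\,\Lambda J_0.$$

The margin below 10 allows for rounding in the computation of the gains.

For the second assertion, apply Theorem 1 with r = 1 and ε = ½. In its first case, J₀ ≤ B. In its second case, the first ⌊cρ₁(M)B⌋ tests of any sequence isolate fewer than half of the objects, so J₀ ≥ cρ₁(M)B/2. ∎

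## Concluding Remarks

For a fixed number of rounds and a fixed additional error, Theorems 1 and 2 show that batch splitting has the best possible order of performance among polynomial-time methods, unless P = NP. The upper bound proofs never use the fact that a test has only two outcomes, so they apply unchanged to tests with finitely many outcomes. Theorem 2 also gives smaller ratios when the entropy is much less than ln M.

Several questions are left open. We have not determined the leading constants, or the correct dependence on ε and r when these vary with M. In the first case of Theorem 1 the cheap procedure makes no error at all. How much harder does the problem become when δ is much larger than ε? Our comparison with the optimal procedure also relies on repeated tests giving the same outcome. Do the same thresholds hold for noisy tests?
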